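\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathcal{I}}

\begin{document}

\title{Learning times by counting guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60F05, 60J20, 91E40}
\keywords{learning theory, memoryless learner, learning with full memory,
law of large numbers}

\begin{abstract}
We give a short proof of the estimates of Komarova and Rivin for the time
needed to learn one of $n$ randomly overlapping concepts, with or without
memory. The order in which the student tries the concepts is independent of
the overlaps. Once that order is fixed, the learning time is a sum of
independent random variables, and the inequalities of Markov and Chebyshev
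deal with both algorithms together. No eigenvalues or stable laws are needed.
In two of the three regimes the argument also gives the exact asymptotics.
\end{abstract}
\maketitle

The problem treated here comes from the study of language acquisition, and was
considered by Komarova and Rivin in \cite{KRa,KRb}. A student has to find out
which of the concepts $R_1,\dots,R_n$ a teacher has in mind. The answer is
$R_1$. The teacher utters independent words, each consistent with $R_i$ with
probability $a_i$, where $a_1=1$. The student begins with a uniformly random
guess, and keeps each guess until a word contradicts it. The \emph{memoryless
learner} then chooses uniformly among the other $n-1$ concepts. The
\emph{learner with full memory} chooses uniformly among the concepts not yet
tried.\footnote{For a third algorithm, the batch learner, see Rivin
\cite{Ri}.} In either case we ask:
\begin{quote}
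\emph{After how many words is the guess correct with probability $1-\Delta$?}
\end{quote}

The \emph{overlaps} $a_2,\dots,a_n$ are themselves random. They are
independent, with a common density $f$ on $[0,1]$, and we assume that
\begin{equation}\label{density}
f(1-u)\sim c\,u^{\beta}\quad\text{as }u\downarrow0,\qquad c>0,\quad\beta>-1.
\end{equation}
(The error term $O(u^{\beta+\delta})$ assumed in \cite{KRa} will not be
needed.) We write $\PP$ and $\EE$ for probability and expectation over all the
randomness, and $\PP_a$ for probability given the overlaps. Let $\tau$ be the
number of words heard by the time the guess first equals $R_1$. The answer to
our question is
\[
N_\Delta=\min\{t\in\mathbb{Z}_{\ge0}:\ \PP_a(\tau>t)\le\Delta\},
\]
which is a function of the overlaps.

\begin{itheorem}\label{main}
Fix $0<\Delta<1$. Put $s_\Delta=|\log\Delta|$ for the memoryless learner, and
$s_\Delta=1-\Delta$ for the learner with full memory. For both learners:
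\begin{itemize}
\item if $\beta=0$, then, as $n\to\infty$,
\[
\frac{N_\Delta}{n\log n}\longrightarrow c\,s_\Delta\quad\text{in probability};
\]
\item if $\beta>0$, then $\mu=\EE\bigl(1/(1-a_2)\bigr)$ is finite and, as
$n\to\infty$,
\[
\frac{N_\Delta}{n}\longrightarrow \mu\,s_\Delta\quad\text{in probability};
\]
\item if $-1<\beta<0$, then, uniformly in $n>1/(1-\Delta)$,
\[
\lim_{x\to\infty}\PP\left(\frac1x<\frac{N_\Delta}{n^{1/(1+\beta)}}<x\right)=1.
\]
\end{itemize}
\end{itheorem}

The condition on $n$ in the last item excludes only the case $N_\Delta=0$.

Theorem \ref{main} contains the main theorem of \cite{KRa}. To state the
latter, let $w=|\log\Delta|$ without memory and $w=(1-\Delta)^2$ with full
memory. For $\beta=0$ it asserts that $N_\Delta/(w\,n\log n)$ lies between two
positive constants with probability tending to $1$. By Theorem \ref{main} we
may take $c/2$ and $2c$ without memory, and $c/2$ and $2c/(1-\Delta)$ with full
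memory. For $\beta>0$ it asserts the same of $N_\Delta/(wn)$, and we replace
$c$ by $\mu$. For $\beta<0$ it is our third item with the fixed factor $w$
inserted in the denominator, which does not affect the limit. Of these
constants only the upper one for full memory depends on $\Delta$. It is bounded
for $\Delta\le1/2$, and Theorem \ref{main} shows that its growth as
$\Delta\to1$ cannot be avoided (see also Section \ref{further}).

The proof of Komarova and Rivin, whose details are in \cite{KRb}, is the only
earlier one we know. For the memoryless learner it expresses the second
eigenvalue of the transition matrix through a critical point of a random
polynomial, compares this point with the harmonic mean of the $1-a_i$,
estimates the corresponding eigenvectors, and studies the harmonic mean by
means of stable laws. Full memory is treated by a separate computation. We
replace all of this by one lemma on the guesses (Section \ref{guesses}) and one
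on the time they take (Section \ref{statistics}). Theorem \ref{main} is deduced
in Section \ref{speed}.

The tools are not new. The geometric waiting times, and the uniform position of
$R_1$ among the guesses made with full memory, appear in
\cite[Section 3.2]{KRa}. Separating a walk from its clock is standard for
Bouchaud's trap model, of which the memoryless learner is a discrete-time
version with an absorbing state; see Ben Arous and \v{C}ern\'y \cite{BC}, and
Fontes and Mathieu \cite{FM}, where the symmetry in Lemma \ref{list}(b) plays a
central part. Our truncation is that of the classical weak law of large numbers
\cite[Chapter VII]{Fe}. The idea of bounding a learning time from below by the
wait at a single large overlap is used in \cite{Ri}.

\section{Guesses and waiting times}\label{guesses}

The words determine \emph{when} the student abandons a guess, but have no
influence on \emph{which} guess comes next. Almost surely $a_i<1$ for all
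$i\ge2$, so every wrong guess is abandoned eventually. We may therefore draw
the whole sequence of guesses, up to the first occurrence of $R_1$, in advance
and independently of the overlaps and the words. Call this sequence the
\emph{itinerary} $\II$. For $i\ge2$ let $V_i$ be the number of times $R_i$
occurs in it, and let $K=V_2+\dots+V_n$ be the number of wrong guesses.

\begin{lemma}\label{list}
Let $\Phi(s)=e^{-s}$ for the memoryless learner, and $\Phi(s)=\max(1-s,0)$ for
the learner with full memory. For both learners:
\begin{itemize}
\item[(a)] $\PP(K>sn)\to\Phi(s)$ as $n\to\infty$, for every $s>0$;
\item[(b)] the itinerary avoids a given set of $L$ wrong concepts with
probability $1/(L+1)$;
\item[(c)] $\EE(V_i)\le1$ and $\EE(V_i^2)\le3$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Without memory, $\PP(K>k)=(1-\frac1n)(1-\frac1{n-1})^k$ for integers
$k\ge0$. With full memory the concepts are tried in uniformly random order, so
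$K$ is uniform on $\{0,\dots,n-1\}$.

(b) Adjoin $R_1$ to the set. Until one of these $L+1$ concepts has been tried,
they are all equally likely to be the next guess. So they are all equally
likely to come first.

(c) Whatever the previous guesses, $R_1$ is at least as likely as $R_i$ to be
the next one. So at the start, and again after each occurrence of $R_i$, the
conditional probability that $R_i$ comes up before $R_1$ is at most $1/2$.
Hence $\PP(V_i\ge k)\le2^{-k}$, which gives $\EE(V_i)\le\sum_{k\ge1}2^{-k}=1$
and $\EE(V_i^2)\le\sum_{k\ge1}(2k-1)2^{-k}=3$.
\end{proof}

Now put $y_i=1/(1-a_i)$ for $i\ge2$. Each word refutes $R_i$ with probability
$1/y_i$. Given the itinerary and the overlaps, the times spent on the
successive wrong guesses are therefore independent geometric variables. A stay
at $R_i$ has mean $y_i$ and second moment $2y_i^2-y_i\le2y_i^2$. If $W_i$ is
the total length of the $V_i$ stays at $R_i$, then
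\[
\tau=W_2+\dots+W_n .
\]
Since the $y_i$ are independent of each other and of $\II$, we arrive at the
observation on which the proof rests:
\begin{quote}
\emph{Given the itinerary alone, the pairs $(y_i,W_i)$ are independent, and
each $y_i$ has its original distribution.}
\end{quote}

\section{Statistics of the learning time}\label{statistics}

The $y_i$ may have infinite mean, so we cut them off at a level $b$. Write
\[
p(b)=\PP(y_2>b),\qquad m_k(b)=\EE\bigl(y_2^k\,\mathbf{1}_{\{y_2\le b\}}\bigr).
\]

\begin{lemma}\label{time}
For both learners, and all $b,t>0$,
\begin{align}
\PP(\tau>t)&\le n\,p(b)+\frac{n\,m_1(b)}{t},\label{upper}\\
\PP\bigl(|\tau-Km_1(b)|>t\bigr)&\le n\,p(b)+\frac{6n\,m_2(b)}{t^2},
\label{middle}\\
\PP(\tau\le t)&\le\frac1{n\,p(b)}+\frac tb.\label{lower}
\end{align}
\end{lemma}

\begin{proof}
Let $W_i'=W_i\mathbf{1}_{\{y_i\le b\}}$ and $\tau'=\sum_iW_i'$, so that
$\PP(\tau\ne\tau')\le n\,p(b)$. Given $\II$, the $W_i'$ are independent, and
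\[
\EE(W_i'\mid\II)=V_i\,m_1(b),\qquad
\EE\bigl((W_i')^2\mid\II\bigr)\le2V_i^2\,m_2(b),
\]
the latter by the Cauchy--Schwarz inequality applied to the $V_i$ stays. Adding
the conditional means and variances, and using Lemma \ref{list}(c), we get
\[
\EE(\tau')\le n\,m_1(b),\qquad
\EE\bigl((\tau'-Km_1(b))^2\bigr)\le6n\,m_2(b).
\]
The inequalities of Markov and Chebyshev now give \eqref{upper} and
\eqref{middle}.

For \eqref{lower}, fix the overlaps, and let $L$ be the number of wrong
concepts with $y_i>b$. The student avoids all of them with probability
$1/(L+1)$, by Lemma \ref{list}(b). Otherwise, the first one he tries is refuted
within $t$ words of being chosen with probability at most $t/b$. Thus
$\PP_a(\tau\le t)\le1/(L+1)+t/b$. Finally, $L$ is binomial with parameters
$n-1$ and $p(b)$, so
\[
\EE\Bigl(\frac1{L+1}\Bigr)=\int_0^1\EE\bigl((1-u)^L\bigr)\,du
=\int_0^1(1-p(b)u)^{n-1}\,du\le\frac1{n\,p(b)}.\qedhere
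\]
\end{proof}

To use the lemma we need the size of $p(b)$ and $m_k(b)$. For $b\ge1$ they
equal $\int_0^{1/b}f(1-u)\,du$ and $\int_{1/b}^1u^{-k}f(1-u)\,du$. Put
$\alpha=1+\beta$. Integrating \eqref{density} shows that, as $b\to\infty$,
\begin{equation}\label{moments}
p(b)\sim\frac c\alpha\,b^{-\alpha},\qquad
m_k(b)\sim
\begin{cases}
\EE(y_2^k)<\infty,&k<\alpha,\\
c\log b,&k=\alpha,\\
c\,b^{k-\alpha}/(k-\alpha),&k>\alpha.
\end{cases}
\end{equation}

\section{The speed of the two learners}\label{speed}

We now prove Theorem \ref{main}. Since $\tau$ is an integer, for every real
$t\ge0$ we have
\begin{equation}\label{quantile}
N_\Delta\le t\quad\Longleftrightarrow\quad\PP_a(\tau>t)\le\Delta.
\end{equation}

\subsection{The case $\beta\ge0$}
Let $b_n=cn\log n$ if $\beta=0$, and $b_n=\mu n$ if $\beta>0$. In both cases
\eqref{moments} gives
\[
n\,p(b_n)\to0,\qquad\frac{n\,m_2(b_n)}{b_n^2}\to0,\qquad
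\frac{n\,m_1(b_n)}{b_n}\to1.
\]
By the first two limits and \eqref{middle}, $(\tau-Km_1(b_n))/b_n\to0$ in
probability. By the third limit and $\EE(K/n)\le1$, it follows that
\[
\frac{\tau}{b_n}-\frac Kn\longrightarrow0\quad\text{in probability}.
\]
Fix $0<\varepsilon<s_\Delta/2$. The random variable
$\eta_n=\PP_a(|\tau/b_n-K/n|>\varepsilon)$ has expectation tending to $0$, and
so tends to $0$ in probability. As $K$ is independent of the overlaps,
\begin{align*}
\PP_a\bigl(\tau>(s_\Delta+2\varepsilon)b_n\bigr)
&\le\PP\bigl(K>(s_\Delta+\varepsilon)n\bigr)+\eta_n,\\
\PP_a\bigl(\tau>(s_\Delta-2\varepsilon)b_n\bigr)
&\ge\PP\bigl(K>(s_\Delta-\varepsilon)n\bigr)-\eta_n.
\end{align*}
Note that $\Phi(s_\Delta)=\Delta$. By Lemma \ref{list}(a), the right-hand sides
tend in probability to $\Phi(s_\Delta+\varepsilon)<\Delta$ and
$\Phi(s_\Delta-\varepsilon)>\Delta$ respectively. So, by \eqref{quantile},
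$|N_\Delta/b_n-s_\Delta|\le2\varepsilon$ with probability tending to $1$. This
proves the first two items.

\subsection{The case $-1<\beta<0$}
Here $0<\alpha<1$. By \eqref{quantile} and Markov's inequality,
\[
\PP(N_\Delta>t)\le\frac{\PP(\tau>t)}{\Delta},\qquad
\PP(N_\Delta\le t)\le\frac{\PP(\tau\le t)}{1-\Delta}.
\]
Let $x$ be large. The implied constants below depend only on $f$ and $\Delta$.

First take $b=t=xn^{1/\alpha}/2\ge x/2$. By \eqref{upper} and \eqref{moments},
\[
\PP(N_\Delta\ge xn^{1/\alpha})\le\PP(N_\Delta>t)=O(nb^{-\alpha})
=O(x^{-\alpha}).
\]
Next take $t=n^{1/\alpha}/x$. If $t<1$, then $N_\Delta\le t$ is impossible,
because $\PP_a(\tau>0)=1-1/n>\Delta$. If $t\ge1$, put
$b=t\sqrt x\ge\sqrt x$. By \eqref{lower} and \eqref{moments},
\[
\PP(N_\Delta\le n^{1/\alpha}/x)=O\bigl(b^\alpha/n+x^{-1/2}\bigr)
=O(x^{-\alpha/2}).
\]
Both bounds are uniform in $n$, and the proof of Theorem \ref{main} is
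complete.\qed

\section{The dependence on $\Delta$}\label{further}

This section is not needed for Theorem \ref{main}, in which $\Delta$ is fixed.
The spectral method also describes the memoryless learner as $\Delta\to0$ with
$n$ fixed, and this too has a short proof. We test the transition matrix on one
positive vector, as in the Collatz--Wielandt bounds. The vector is that of the
mean learning times.

\begin{theorem}\label{uniform}
Let $n\ge4$, let $a_2,\dots,a_n\in[0,1)$ be arbitrary, and put
$S=y_2+\dots+y_n$ and $A=(1-1/n)S$. For the memoryless learner,
\[
\frac A4\le\frac{N_\Delta}{|\log\Delta|}\le3A
\qquad\text{for all }0<\Delta\le\frac14.
\]
\end{theorem}

\begin{proof}
Let $Q$ be the transition matrix restricted to the wrong concepts, so that
$Q_{ii}=a_i$ and $Q_{ij}=(1-a_i)/(n-1)$ for $j\ne i$. Then
$\PP_a(\tau>t)=\frac1n\mathbf{1}^TQ^t\mathbf{1}$ for integers $t\ge0$, where
$\mathbf{1}$ is the vector of ones. Put $h_i=(1-1/n)(S+y_i)$. We have
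$\sum_ih_i=(n-1)S=nA$, whence
\[
(Qh)_i=h_i-(1-a_i)\Bigl(\frac{n\,h_i}{n-1}-S\Bigr)=h_i-1.
\]
Also $h/(2A)\le\mathbf{1}\le h/A$ entrywise, so
$(1-\frac1A)h\le Qh\le(1-\frac1{2A})h$. Since $Q$ has nonnegative entries and
$A\ge2$, iterating gives
\[
\tfrac12e^{-2t/A}\le\tfrac12\bigl(1-\tfrac1A\bigr)^t\le\PP_a(\tau>t)
\le\bigl(1-\tfrac1{2A}\bigr)^t\le e^{-t/(2A)}.
\]
Hence $\frac A2(|\log\Delta|-\log2)\le N_\Delta\le2A|\log\Delta|+1$, and the
claim follows from $|\log\Delta|\ge2\log2$.
\end{proof}

Thus $N_\Delta/|\log\Delta|$ varies by a factor of at most $12$ over
$0<\Delta\le1/4$. The memoryless estimates of \cite{KRa}, which we have proved
for $\Delta=1/4$, therefore hold for all these $\Delta$ simultaneously, in each
of the three regimes. With full memory no such uniformity is possible: there
$\PP_a(\tau>t)\ge a_2^t/n$, so $N_\Delta\to\infty$ as $\Delta\to0$ almost
surely, whereas $(1-\Delta)^2$ stays bounded.

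\medskip\noindent\textbf{Remark.}
For full memory and $\beta\ge0$ we found the factor $1-\Delta$, where
\cite{KRa} has $(1-\Delta)^2$. The reason is that the sum evaluated in
\cite[Section 3.2]{KRa} is the truncated mean
\[
\EE_a\bigl(\tau\,\mathbf{1}_{\{K\le(1-\Delta)n\}}\bigr)
=\sum_{1\le k\le(1-\Delta)n}\frac{kS}{n(n-1)}\sim\frac{(1-\Delta)^2}2\,S,
\]
which differs from the quantile $N_\Delta$. By Theorem \ref{uniform}, $S$ is
within absolute constant factors of the memoryless $N_{1/4}$. So Theorem
\ref{main} also gives the estimates of \cite{KRa} for this truncated mean as
$n\to\infty$, with the factor $(1-\Delta)^2$ and with constants independent of
$\Delta$.

\end{document}
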